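\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fS}{\mathcal{S}}
\newcommand{\fN}{\mathcal{N}}
\newcommand{\fW}{\mathcal{W}}
\newcommand{\fC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Blk}{\mathrm{Blk}}
\newcommand{\glil}{g_{\mathrm{LIL}}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Sharp Learning Rate Thresholds for Linear Temporal Difference Learning with Arbitrary Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

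\begin{document}
\maketitle

\begin{abstract}
With linearly independent features, linear temporal difference (TD) learning converges almost surely whenever its updates obey a law of the iterated logarithm (LIL) and its learning rates decay like $t^{-\kappa}$ with $\kappa\in(1/2,1]$.
\citet{wang2026} allow arbitrary features, but also assume that a Poisson equation is solvable, and leave open whether the weights converge to a single point.
We determine how far their theorem can be improved.
Given the Poisson equation, the weights do converge to a point, and the LIL need not be assumed.
Given only the LIL, linear dependence has a price: the weights are guaranteed to be bounded (and then converge) if and only if $\kappa>5/8$, and the value estimates are guaranteed to converge if and only if $\kappa>7/12$.
For guarantees that are uniform over the features, the thresholds become $2/3$ and $3/5$, and the lower bounds hold on finite irreducible chains.
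Our counterexamples are on-policy, have two bounded features, and exist for every discount factor.
\end{abstract}

\section{Introduction}
Linear TD \citep{sutton1988} estimates the value of a state by the inner product of a feature vector and a weight vector.
Its classical convergence theorem \citep{tsitsiklis1997} asks for linearly independent features.
\citet{wang2026} remove this requirement on general state spaces.
They prove that the weights stay bounded and that the value estimates converge at almost every state, and they ask whether the weights themselves converge.
Their theorem places two conditions on the noise: a Poisson equation must be solvable, and the partial sums of the updates must obey an LIL.
For independent features, the LIL alone suffices for all learning rates of order $t^{-\kappa}$ with $\kappa\in(1/2,1]$ \citep{liu2025}.
This condition is attractive because it concerns only the empirical moments of the observed data and involves no mixing time.
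Since a redundant direction does not affect the value estimates, one might expect it to suffice for arbitrary features as well.

This work shows that it does not, and identifies exactly which exponents $\kappa$ are lost.
We contribute
\begin{enumerate}
\item a proof that the weights converge to a single TD fixed point under the Poisson condition alone, which answers the open question of \citet{wang2026};
\item the exact worst-case orders of the weights and of the value error under the LIL alone, attained by an example that meets every other assumption of \citet{wang2026};
\item the corresponding orders, up to logarithmic factors, for bounds that are uniform over the number and the conditioning of the features, attained on finite irreducible chains.
\end{enumerate}
Table~\ref{tab} summarizes the thresholds.
More generally, when the partial sums of the noise are of order $t^\theta$, the four new thresholds are $\theta+(1-\theta)/j$ for $j=3,4,5,6$.
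In all our examples, every trajectory of the mean ODE converges.
The divergence comes from a second-order effect that the ODE does not see.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
& \multicolumn{2}{c}{Weights} & \multicolumn{2}{c}{Value error}\\
Features & bounded iff & order & vanishes iff & order\\
\midrule
Independent (known) & always & & always & \\
Arbitrary (Corollary~\ref{cor:main}) & $\kappa>5/8$ & $t^{5/4-2\kappa}$ & $\kappa>7/12$ & $t^{7/4-3\kappa}$\\
Arbitrary, uniformly (Corollary~\ref{cor:uniform}) & $\kappa>2/3$ & $t^{1-3\kappa/2}$ & $\kappa>3/5$ & $t^{3/2-5\kappa/2}$\\
\bottomrule
\end{tabular}
\caption{Worst-case behavior of linear TD under the LIL for $\kappa\in(1/2,1]$. The orders omit logarithmic factors and apply when $\kappa$ is below the weight threshold of the row.}
\label{tab}
\end{table}

\section{Background}
\label{sec:background}
\paragraph*{Notations.}
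We write $\norm{\cdot}$ for the Euclidean norm and its operator norm.
The letters $C$ and $c$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants.
Constants never depend on time.
Unless stated otherwise, they may depend on the problem, the initial weight, and the sample path.

A Markov reward process (MRP) consists of a state space $\fS$, a transition kernel $P$, an arbitrary initial distribution, a reward function $r$, and a discount factor $\gamma\in[0,1)$.
Given features $x:\fS\to\R^d$, the value estimate of a weight $w$ is $v_w(s)\doteq x(s)^\top w$.
Along the chain $\{S_t\}$, let $x_t\doteq x(S_t)$ and $r_t\doteq r(S_t)$.
Linear TD is the recursion
\begin{equation}
\label{eq:td}
w_{t+1}=w_t+\alpha_t\delta_tx_t,\qquad \delta_t\doteq r_t+(\gamma x_{t+1}-x_t)^\top w_t .
\end{equation}
Equivalently, $w_{t+1}=w_t+\alpha_t(A_tw_t+b_t)$ with $A_t\doteq x_t(\gamma x_{t+1}-x_t)^\top$ and $b_t\doteq r_tx_t$.
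We set $\tau(n,t)\doteq\sum_{i=n}^{t-1}\alpha_i$.

\begin{assumption}
\label{as:mrp}
$\fS$ is a compact subset of a Euclidean space, and $x$ and $r$ are bounded and measurable.
The chain has a unique stationary distribution $\mu$, which is positive on non-empty open sets.
\end{assumption}
\begin{assumption}
\label{as:lr}
$\alpha_t=\alpha/(t+t_0)^{\kappa}$ for some $\alpha>0$, $t_0\ge1$, and $\kappa\in(0,1]$.
\end{assumption}
Assumption~\ref{as:mrp} is in force throughout.
It collects the conditions that \citet{wang2026} put on the MRP, apart from the two on the noise.
(They also ask that $P$ map $\mu$-null functions to $\mu$-null functions, which follows from stationarity.)
Their condition on the learning rates holds under Assumption~\ref{as:lr} when $\kappa>1/2$.

Let $A$ and $b$ be the expectations of $A_t$ and $b_t$ when $S_t\sim\mu$, and let $\norm{\cdot}_\mu$ be the norm of $L_2(\mu)$.
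The TD fixed points form the set $\fW_*\doteq\{w\mid Aw+b=0\}$.
The redundant directions form the subspace $\fN\doteq\{z\mid v_z=0\ \mu\text{-a.e.}\}$, and the features are linearly independent when $\fN=\{0\}$.
Let $Q$ be the orthogonal projection onto $\fN$ and let $\Pi\doteq I-Q$.
If $S_t\sim\mu$, then also $S_{t+1}\sim\mu$, so $Qx_t=Qx_{t+1}=0$ almost surely.
This and the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:structure}
A=\Pi A\Pi,\qquad b=\Pi b,\qquad -z^\top Az\ge(1-\gamma)\norm{v_z}_\mu^2\quad\forall z\in\R^d .
\end{equation}
Thus $A$ is negative definite on $\fN^\perp$, there is exactly one TD fixed point $w_*\in\fN^\perp$, and $\fW_*=w_*+\fN$, in agreement with \citet{wang2026}.
On the set $\{s\mid Qx(s)=0\}$, which has full measure, the value error $|v_w(s)-v_{w_*}(s)|$ is at most $C\norm{\Pi w-w_*}$.

We now state the two conditions on the noise.
\begin{assumption}[Poisson equation]
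\label{as:poisson}
For each $w$, there is a bounded measurable function $\nu_w$ on the state space of the chain $Y_t\doteq(S_t,S_{t+1})$ such that
\[
\nu_w(s,s')-\textstyle\int\nu_w(s',s'')P(\mathrm{d}s''\mid s')=\bigl(r(s)+\gamma v_w(s')-v_w(s)\bigr)x(s)-(Aw+b).
\]
\end{assumption}
An \emph{envelope} is a nondecreasing function $g:\{0,1,\dots\}\to[1,\infty)$ with $g(2t)/g(t)\to2^\theta$ for some $\theta\in(0,\kappa)$.
\begin{assumption}[Partial sums]
\label{as:env}
For an envelope $g$, there is almost surely a finite $\zeta$ such that
\begin{equation}
\label{eq:env}
\textstyle\bigl\lVert\sum_{i<t}(A_i-A)\bigr\rVert+\bigl\lVert\sum_{i<t}(b_i-b)\bigr\rVert\le\zeta g(t)\quad\forall t\ge1 .
\end{equation}
\end{assumption}
The Poisson condition of \citet{wang2026} implies Assumption~\ref{as:poisson} because $\fS$ is compact.
Since the update is affine in $w$, their LIL is Assumption~\ref{as:env} with
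\[
\glil(t)\doteq\sqrt{(t+16)\log\log(t+16)},
\]
which is an envelope for every $\kappa>1/2$.
We study three ways in which their theorem might be improved.
\begin{enumerate}[(Q1)]
\item Do the weights converge to a single point of $\fW_*$?
\item Can either condition on the noise be dropped?
\item Are there bounds that do not deteriorate as the features approach linear dependence?
\end{enumerate}

\section{Convergence of Linear TD}
\label{sec:convergence}
Let $z_t\doteq w_t-w_*$ and $\xi_t\doteq A_tw_*+b_t$, so that
\begin{equation}
\label{eq:z}
z_{t+1}=z_t+\alpha_t(A_tz_t+\xi_t).
\end{equation}
We describe the noise by the two series
\begin{equation}
\label{eq:tails}
\textstyle U_t\doteq\sum_{i\ge t}\alpha_i(A_i-A),\qquad \rho_t\doteq\sum_{i\ge t}\alpha_i\xi_i .
\end{equation}
When they converge, $\omega_t\doteq\sup_{i\ge t}(\norm{U_i}+\norm{\rho_i})$ tends to zero.
The component $\Pi z_t$ is then contracted by $A$, up to a perturbation proportional to the size of the whole weight vector.
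\begin{lemma}
\label{lem:track}
Suppose that $\alpha_t>0$, $\alpha_t\to0$, $\sum_t\alpha_t=\infty$, and the series \eqref{eq:tails} converge.
\begin{enumerate}[(i)]
\item For all sufficiently large $n$ and all $t\ge n$,
$\norm{\Pi z_t}\le e^{-c\tau(n,t)}\norm{z_n}+C\omega_n\bigl(1+\max_{n\le i\le t}\norm{z_i}\bigr)$.
In particular, $\Pi z_t\to0$ if $\{z_t\}$ is bounded.
\item If $\sum_t\alpha_t\norm{Qx_t}<\infty$, then $w_t$ converges to a point of $\fW_*$.
\end{enumerate}
\end{lemma}
Appendix~\ref{pf:track} contains the proof.
The component $Qz_t$ is not contracted, so we need to know how large $Qx_t$ can be.
We have $\tr(QA)=0$ and
\[
-\tr(QA_i)=\norm{Qx_i}^2-\gamma(Qx_i)^\top Qx_{i+1}\ge(1-\tfrac\gamma2)\norm{Qx_i}^2-\tfrac\gamma2\norm{Qx_{i+1}}^2 .
\]
Summing over $i$ yields
\begin{equation}
\label{eq:null}
\textstyle(1-\gamma)\sum_{i<t}\norm{Qx_i}^2\le\sup_s\norm{x(s)}^2-\tr\bigl(Q\sum_{i<t}(A_i-A)\bigr).
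\end{equation}

\subsection{With the Poisson Equation}
\begin{theorem}
\label{thm:poisson}
Let Assumption~\ref{as:poisson} hold, and let $\{\alpha_t\}$ be positive and nonincreasing with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
Then, for every $w_0$, the weights $w_t$ converge almost surely to a point of $\fW_*$.
\end{theorem}
\begin{proof}
Fix $w$. The Poisson equation gives
\[
(A_t-A)w+b_t-b=M_{t+1}+\nu_w(Y_t)-\nu_w(Y_{t+1}),
\]
where $M_{t+1}\doteq\nu_w(Y_{t+1})-\E[\nu_w(Y_{t+1})\mid Y_t]$ is a bounded martingale difference.
The series $\sum_t\alpha_tM_{t+1}$ converges almost surely, and $\sum_t\alpha_t(\nu_w(Y_t)-\nu_w(Y_{t+1}))$ converges by Dirichlet's test.
Taking $w$ to be zero and each basis vector shows that the series \eqref{eq:tails} converge almost surely.
The same identity shows that $\E\sum_{i<t}(A_i-A)$ is bounded in $t$.
Taking expectations in \eqref{eq:null}, we get $\sum_t\norm{Qx_t}^2<\infty$ almost surely.
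The Cauchy--Schwarz inequality gives $\sum_t\alpha_t\norm{Qx_t}<\infty$, and Lemma~\ref{lem:track}(ii) applies.
\end{proof}
This settles (Q1) and the half of (Q2) that concerns the LIL.
The limit can depend on the sample path.
For example, let $S_0=0$, let $S_1,S_2,\dots$ be independent and uniform on $[0,1]$, and take $r=0$, $x(s)=(s,\mathbb{I}\{s=0\})$, and $w_0=(1,0)$.
The limit is then $(0,\alpha_0\gamma S_1)$.

\subsection{Without the Poisson Equation}
From here on, Assumption~\ref{as:lr} is in force and $g$ is an envelope.
Our bounds are expressed through
\[
\eps_t\doteq\alpha_tg(t),\qquad
D_t\doteq1+\sum_{i=1}^t\alpha_i\eps_i\sqrt{g(i)/i},\qquad
E_t\doteq\Bigl(1+\sum_{i=1}^t\alpha_i\eps_i^2\Bigr)^{1/2}.
\]
Appendix~\ref{app:background} records their elementary properties, including
\begin{equation}
\label{eq:dyadic}
D_t\asymp\sum_{k:\,2^k\le t}J_k,\qquad J_k\doteq(2^k\alpha_{2^k})^{1/2}\eps_{2^k}^{3/2}=2^{k/2}\alpha_{2^k}^2\,g(2^k)^{3/2}.
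\end{equation}
\begin{lemma}
\label{lem:tails}
If \eqref{eq:env} holds, then the series \eqref{eq:tails} converge and $\omega_t\le C\zeta(1+\norm{w_*})\eps_t$, where $C$ depends only on $\{\alpha_t\}$ and $g$.
\end{lemma}
Appendix~\ref{pf:tails} contains the proof.
\begin{remark}
\label{rem:harris}
By Lemmas~\ref{lem:track} and~\ref{lem:tails}, the LIL gives convergence for every $\kappa>1/2$ if $Qx_t=0$ for all large $t$.
This covers independent features.
It also covers positive Harris chains and initial distributions that are absolutely continuous with respect to $\mu$.
Indeed, by stationarity, the states from which the chain almost surely avoids $\{Qx\ne0\}$ form a set of full measure, and in both cases the chain enters this set.
So exact linear dependence can matter only when the features become dependent in the long run without being dependent along the trajectory.
\end{remark}
The next lemma holds for every bounded sequence $\{x_t\}$ and every sequence $\{\xi_t\}$.
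It uses only the fact that consecutive transitions share a state.
\begin{lemma}
\label{lem:energy}
Suppose that $\norm{x_i}\le B$ for all $i$.
For $n\le i<t$, let vectors $z_i,\xi_i,\rho_i$ satisfy \eqref{eq:z} and $\rho_i-\rho_{i+1}=\alpha_i\xi_i$.
Put $e_i\doteq z_i+\rho_i$ and $\Delta_i\doteq(\gamma x_{i+1}-x_i)^\top z_i$.
Then $e_{i+1}=e_i+\alpha_i\Delta_ix_i$ and
\[
\textstyle\norm{e_t}^2+\sum_{i=n}^{t-1}\alpha_i\Delta_i^2\le C\bigl(\norm{e_n}^2+\sum_{i=n}^{t-1}\alpha_i\norm{\rho_i}^2\bigr),
\]
where $C$ depends only on $B$, $\gamma$, and $\{\alpha_t\}$.
\end{lemma}
Appendix~\ref{pf:energy} contains the proof.
\begin{theorem}
\label{thm:upper}
Let Assumption~\ref{as:env} hold. For every $w_0$, almost surely,
\begin{enumerate}[(i)]
\item $\norm{w_t}=O(D_t)$;
\item if $\sup_tD_t<\infty$, then $w_t$ converges to a point of $\fW_*$;
\item if $\kappa<1$, then $\norm{\Pi w_t-w_*}=O(\eps_tD_t)$.
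\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:energy} from time zero with $\rho_t$ as in \eqref{eq:tails}.
By Lemma~\ref{lem:tails}, $\sum_{i<t}\alpha_i\Delta_i^2\le CE_t^2$.
By \eqref{eq:env} and \eqref{eq:null}, $\sum_{i<t}\norm{Qx_i}^2\le Cg(t)$.
For $n=2^k$, the Cauchy--Schwarz inequality therefore gives
\[
\sum_{i=n}^{2n-1}\norm{Qe_{i+1}-Qe_i}
=\sum_{i=n}^{2n-1}\alpha_i|\Delta_i|\,\norm{Qx_i}
\le CE_{2n}\sqrt{\alpha_ng(2n)}
\le C\eps_{2^k}^{1/2}\sum_{j=0}^k(2^j\alpha_{2^j})^{1/2}\eps_{2^j}.
\]
In the last step, we split the sum defining $E_{2n}$ into dyadic intervals and used the subadditivity of the square root.
Now sum over all $k$ with $2^k\le t$ and exchange the two sums.
By \eqref{eq:geometric} in Appendix~\ref{app:background}, $\sum_{k\ge j}\eps_{2^k}^{1/2}\le C\eps_{2^j}^{1/2}$, so
\[
\sum_{i=1}^{t}\norm{Qe_{i+1}-Qe_i}\le C\sum_{j:\,2^j\le t}J_j\le CD_t .
\]
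Since $\rho_t\to0$, we obtain $\norm{Qz_t}=O(D_t)$, and $Qz_t$ converges if $D_t$ is bounded.

Fix $n$ so large that Lemma~\ref{lem:track}(i) holds with $C\omega_n\le1/2$, and let $Z_t\doteq\max_{n\le i\le t}\norm{z_i}$.
Adding the bounds on the two components gives $Z_t\le CD_t+\norm{z_n}+(1+Z_t)/2$, which proves (i).
If $D_t$ is bounded, then so is $z_t$, and $\Pi z_t\to0$. This proves (ii).
For (iii), use Lemma~\ref{lem:track}(i) with $n=\lceil t/2\rceil$ to get $\norm{\Pi z_t}\le C\bigl(\exp(-ct^{1-\kappa})+\eps_t\bigr)D_t$.
The exponential is $O(\eps_t)$ because $\eps_t\ge\alpha_t$.
\end{proof}

\section{Divergence of Linear TD}
\label{sec:divergence}
We now show that Theorem~\ref{thm:upper} is sharp.
The formula for $D_t$ suggests the construction.
Under \eqref{eq:env}, the rewards can make the prediction oscillate with amplitude $\eps_t$, and a redundant feature can have typical size $\sqrt{g(t)/t}$.
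If the sign of this feature follows the oscillation, its weight gains about $\alpha_t\eps_t\sqrt{g(t)/t}$ per step.
Switching the feature on for $g(t)$ steps then transfers a fraction $\eps_t$ of the accumulated weight to the prediction.

\subsection{Drift and Bursts}
We use two features, $x_t=(1,y_t)$, and write $w_t=(p_t,u_t)$ and $\beta\doteq1-\gamma$.
Update \eqref{eq:td} becomes
\begin{equation}
\label{eq:two}
p_{t+1}=p_t+\alpha_t\delta_t,\qquad u_{t+1}=u_t+\alpha_t\delta_ty_t,\qquad \delta_t=r_t-\beta p_t-(y_t-\gamma y_{t+1})u_t .
\end{equation}
For an even $L\ge2$, $\eta\in(0,1]$, and $a\in\{0,1\}$, the \emph{block} $\Blk(L,\eta,a)$ is the following list of $4L$ pairs $(r_t,y_t)$, arranged in four phases of length $L$:
\[
\underbrace{(-a,0),\dots,(-a,0)}_{\text{phase 1}},\ \
\underbrace{(0,\eta),(0,0),\dots}_{\text{phase 2}},\ \
\underbrace{(a,0),\dots,(a,0)}_{\text{phase 3}},\ \
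\underbrace{(0,-\eta),(0,0),\dots}_{\text{phase 4}}.
\]
In phases 2 and 4, the two displayed pairs alternate.
Our data sequences are concatenations of blocks and of idle steps $(0,0)$.
They always satisfy $r_ty_t=y_ty_{t+1}=0$, so
\begin{equation}
\label{eq:blockA}
A_t=\begin{bmatrix}-\beta&\gamma y_{t+1}-y_t\\-\beta y_t&-y_t^2\end{bmatrix},\qquad b_t=\begin{bmatrix}r_t\\0\end{bmatrix}.
\end{equation}
Over a complete block, $\sum r_t=\sum y_t=0$ and $\sum y_t^2=L\eta^2$.
The \emph{duration} of a block that starts at time $t$ is $h\doteq\alpha_tL$.
\begin{lemma}
\label{lem:block}
Let $\Blk(L,\eta,a)$ have duration $h\le1$.
Let $(p,u)$ and $(p',u')$ be the weights at its start and at its end, let $p''$ be the first weight after phase 2, and put $m\doteq|p|+\eta|u|$. Then
\begin{align}
p''&=(1-2\beta h)p-ah-\tfrac12\beta h\eta u+O\bigl(h^2(a+m)\bigr),\label{eq:mid}\\
p'&=(1-4\beta h)p+O\bigl(h^2(a+m)\bigr),\label{eq:endp}\\
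u'&=u+\eta h\bigl(\tfrac12\beta ah-\eta u\bigr)+O\bigl(\eta h^2(m+ah)\bigr),\label{eq:endu}
\end{align}
and $u_i=u+O(\eta h(m+ah))$ throughout the block.
The implied constants depend only on $\gamma$ and $\{\alpha_t\}$.
\end{lemma}
Appendix~\ref{pf:block} contains the proof.
The term $\frac12\beta a\eta h^2$ in \eqref{eq:endu} is the source of the drift.
It is positive for $a=1$, although $b_t$ and the off-diagonal entries of $A_t$ sum to zero over the block.
\begin{lemma}
\label{lem:pump}
There is $h_0\in(0,1/4]$, depending only on $\gamma$ and $\{\alpha_t\}$, with the following properties.
\begin{enumerate}[(i)]
\item (Drift) Let $0<\bar h\le h_0$ and $K\le1/(16\eta^2\bar h)$.
Starting from the weight $(0,0)$, run $K$ consecutive blocks $\Blk(L_j,\eta,1)$ with durations in $[\bar h/2,\bar h]$.
Then the second weight never falls below $-1$, and its final value is at least $\beta K\eta\bar h^2/16$.
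\item (Burst) A block $\Blk(L,1,0)$ of duration $h\le h_0$ satisfies $\max\{|p|,|p''|\}\ge\beta h|u|/12$.
\end{enumerate}
\end{lemma}
Appendix~\ref{pf:pump} contains the proof.

\subsection{The Counterexample}
Any such data sequence is the sample path of an MRP.
Let $\fS$ be the unit circle and let the chain rotate by a fixed irrational multiple of $2\pi$, starting from a fixed point $s_0$.
The uniform distribution is the only stationary distribution, and the points $s_0,s_1,\dots$ of the orbit are distinct.
Set $x(s_t)=(1,y_t)$ and $r(s_t)=r_t$, and set $x(s)=(1,0)$ and $r(s)=0$ elsewhere.
We call this the \emph{rotation MRP} of the sequence.
It satisfies Assumption~\ref{as:mrp} and has
\[
A=-\operatorname{diag}(\beta,0),\qquad b=0,\qquad w_*=0,\qquad v_{w_t}(s)=p_t\ \text{ for all $s$ off the orbit}.
\]
Its trajectory lies in a $\mu$-null set.
By Remark~\ref{rem:harris}, any counterexample under Assumption~\ref{as:env} must visit such a set infinitely often.
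Section~\ref{sec:finite} gives examples without null sets for the uniform version of the question.

\begin{theorem}
\label{thm:lower}
For every $\gamma\in[0,1)$ and every envelope $g$, there is a rotation MRP that satisfies Assumption~\ref{as:env} and has the following properties for every $w_0$.
\begin{enumerate}[(i)]
\item If $D_t\to\infty$, then $\liminf_t\norm{w_t}/D_t>0$.
\item For $\mu$-almost every $s$, $\limsup_t|v_{w_t}(s)-v_{w_*}(s)|/(\eps_tD_t)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Call $[2^k,2^{k+1})$ epoch $k$.
For $n=2^k$, let $L$ be the power of two in $[2g(n),4g(n))$, and put
\[
\eta\doteq\sqrt{L/n},\qquad \bar h\doteq\alpha_nL\asymp\eps_n,\qquad K\doteq n/(4L)-1 .
\]
Choose $k_0$ such that $8L\le n$ and $\bar h\le h_0$ for all $k\ge k_0$.
The sequence is idle before time $2^{k_0}$.
Each epoch $k\ge k_0$ consists of one block $\Blk(L,1,0)$ followed by $K$ blocks $\Blk(L,\eta,1)$.
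All their durations lie in $[\bar h/2,\bar h]$ because $\alpha_{2n}\ge\alpha_n/2$.

We first verify \eqref{eq:env}.
For $t$ in epoch $k$, the sums $\sum_{i<t}r_i$ and $\sum_{i<t}y_i$ have absolute value at most $L\le4g(t)$.
Epoch $k$ contributes $L+KL\eta^2\le2L$ to $\sum_iy_i^2$.
By \eqref{eq:geometric}, $\sum_{i<t}y_i^2\le8\sum_{j\le k}g(2^j)\le Cg(t)$.
In view of \eqref{eq:blockA}, this proves \eqref{eq:env}.
Theorem~\ref{thm:upper} then gives $\norm{w_t}\le CD_t$.

Next, we follow $u_t$ through epoch $k$.
By linearity, $w_t=w_t^{(1)}+w_t^{(2)}$ for $n\le t\le2n$, where $w^{(1)}$ starts from $w_n$ and receives zero rewards, while $w^{(2)}$ starts from zero and receives the actual rewards.
For $w^{(1)}$, Lemma~\ref{lem:energy} with $\xi_i=\rho_i=0$ gives $\sum_{i=n}^{2n-1}\alpha_i\Delta_i^2\le C\norm{w_n}^2$. Hence
\[
|u_t^{(1)}-u_n|\le\sum_{i=n}^{2n-1}\alpha_i|\Delta_iy_i|\le C\norm{w_n}\sqrt{2\alpha_nL}\le C\eps_n^{1/2}D_n .
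\]
The solution $w^{(2)}$ remains zero during the first block.
Since $K\eta^2\bar h\le\bar h/4\le1/16$, Lemma~\ref{lem:pump}(i) applies to the remaining blocks.
Using $K\ge n/(8L)$, we get $u_t^{(2)}\ge-1$ and
\[
u_{2n}^{(2)}\ge\frac{\beta K\eta\bar h^2}{16}\ge\frac{\beta}{128}\,n^{1/2}\alpha_n^2L^{3/2}\ge\frac{\beta}{128}J_k .
\]
Adding up the epochs shows that, for every $t$ in epoch $k$,
\[
u_t\ge u_{2^{k_0}}-1+\frac{\beta}{128}\sum_{j=k_0}^{k-1}J_j-C\sum_{j=k_0}^{k}\eps_{2^j}^{1/2}D_{2^j}.
\]

Suppose that $D_t\to\infty$.
By \eqref{eq:dyadic}, the first sum is at least $cD_t$ for large $t$.
The second sum is $o(D_t)$ by dominated convergence, because $\sum_j\eps_{2^j}^{1/2}<\infty$.
Thus $u_t\ge cD_t$ for large $t$, which proves (i).
Lemma~\ref{lem:pump}(ii), applied to the first block of each late epoch, gives $\max\{|p_n|,|p_{n+2L}|\}\ge c\eps_nD_n$, which proves (ii) in this case.

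If $D_t$ is bounded, then $u_t$ is bounded and $p_t\to0$ by Theorem~\ref{thm:upper}.
As $\eta\to0$, equation \eqref{eq:mid} gives $p''-p=-(1+o(1))h$ for the blocks $\Blk(L,\eta,1)$.
Since $h\asymp\eps_n$, (ii) holds again.
\end{proof}

We can now complete the answer to (Q2).
\begin{corollary}
\label{cor:main}
Fix $\gamma\in[0,1)$ and $\kappa\in(1/2,1]$, and consider the MRPs that satisfy Assumption~\ref{as:mrp} and the LIL.
\begin{enumerate}[(i)]
\item If $\kappa>5/8$, the weights converge almost surely to a point of $\fW_*$ on every such MRP.
If $\kappa\le5/8$, there is one on which $\norm{w_t}\to\infty$ for every $w_0$.
\item If $\kappa>7/12$, then on every such MRP, almost surely, $v_{w_t}\to v_{w_*}$ $\mu$-a.e.
If $\kappa\le7/12$, there is one on which $\limsup_t|v_{w_t}(s)|=\infty$ for every $w_0$ and $\mu$-almost every $s$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $g=\glil$, the summand of $D_t$ is of order $i^{1/4-2\kappa}(\log\log i)^{3/4}$.
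So $D_t$ is bounded exactly when $\kappa>5/8$, and it grows polylogarithmically when $\kappa=5/8$.
For $\kappa<5/8$,
\[
D_t\asymp t^{5/4-2\kappa}(\log\log t)^{3/4},\qquad \eps_tD_t\asymp t^{7/4-3\kappa}(\log\log t)^{5/4}.
\]
Hence $\eps_tD_t$ tends to zero if $\kappa>7/12$ and to infinity otherwise.
Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

With independent features and $\kappa=1$, even a strong law of large numbers is enough \citep{liu2025}.
This too fails for arbitrary features.
\begin{theorem}
\label{thm:slln}
Let $\kappa=1$ and $\gamma\in[0,1)$.
There is a rotation MRP with $\frac1t\sum_{i<t}A_i\to A$ and $\frac1t\sum_{i<t}b_i\to b$ on which $\limsup_t|v_{w_t}(s)|=\infty$ for every $w_0$ and $\mu$-almost every $s$.
\end{theorem}
Appendix~\ref{pf:slln} contains the proof.

\section{Finite State Space and Uniform Bounds}
\label{sec:finite}
On a fixed finite irreducible chain, the Poisson equation is solvable, so linear TD converges for all $\kappa>1/2$.
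The effect of Section~\ref{sec:divergence} nevertheless appears on such chains when the features are nearly dependent, and it determines the answer to (Q3).

An \emph{instance} is an MRP with any finite number of features, together with an initial weight and a sample path.
We fix $\gamma$, $\{\alpha_t\}$, and $g$.
Let $\fC_B$ be the class of instances in which $\sup_s\norm{x(s)}$, $\sup_s|r(s)|$, $\norm{w_0}$, and $\norm{w_*}$ are at most $B$, and \eqref{eq:env} holds with $\zeta=B$.
\begin{theorem}
\label{thm:uniformupper}
There is a constant $C$, depending only on $B$, $\gamma$, $\{\alpha_t\}$, and $g$, such that every instance in $\fC_B$ satisfies, for all $1\le n\le t$,
\[
\norm{w_t}\le CE_t,\qquad
\norm{v_{w_t}-v_{w_*}}_\mu\le CE_t\Bigl(\eps_n\log^2(t+2)+\bigl(1+\tau(n,t)\bigr)^{-1/2}\Bigr).
\]
\end{theorem}
Appendix~\ref{pf:uniformupper} contains the proof.
Lemma~\ref{lem:track} cannot be used there, because its constants depend on the smallest nonzero eigenvalue of the feature covariance.
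We instead compare linear TD with its mean dynamics over windows of doubling length.

For the lower bound, the second feature no longer has to vanish in the limit.
It can have size $(n\alpha_n)^{-1/2}$, which exceeds $\sqrt{g(n)/n}$ and produces a faster drift.
\begin{theorem}
\label{thm:uniformlower}
Let $\kappa<1$.
There are constants $B_0,c>0$, depending only on $\gamma$, $\{\alpha_t\}$, and $g$, such that the following holds for every sufficiently large power of two $n$.
Some instance in $\fC_{B_0}$ has an irreducible chain on at most $3n$ states, two linearly independent features, $w_0=w_*=0$, and
\[
\norm{w_{2n}}\ge c\,\eps_n\sqrt{n\alpha_n},\qquad
\max_{2n\le t\le3n}\norm{v_{w_t}-v_{w_*}}_\mu\ge c\,\eps_n^2\sqrt{n\alpha_n}.
\]
\end{theorem}
\begin{proof}
Let $L$ be the power of two in $[2g(n),4g(n))$, and put $\bar h\doteq\alpha_nL$, $\eta\doteq(4n\alpha_n)^{-1/2}$, and $K\doteq n/(4L)$.
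For large $n$, we have $4L\le n$, $\bar h\le h_0$, and $\eta\le1$.
Concatenate
\[
n/8\text{ blocks }\Blk(2,\eta,0),\qquad K\text{ blocks }\Blk(L,\eta,1),\qquad\text{one block }\Blk(L,1,0).
\]
Take the $2n+4L$ positions of this list as states, and let the chain cycle through them, starting from the first.
Then $\mu$ is uniform, and \eqref{eq:blockA} gives
\[
b=0,\qquad A=-\operatorname{diag}(\beta,\sigma),\qquad
\sigma\doteq\frac{n\eta^2/2+L}{2n+4L}\in\Bigl[\frac{\eta^2}4,\ \frac{\eta^2}4+\frac L{2n}\Bigr].
\]
Moreover, $\norm{v_{(p,u)}}_\mu^2=p^2+\sigma u^2$.
So the features are independent and $w_*=0$.

The sums in \eqref{eq:env} are periodic in $t$ and $g$ is nondecreasing, so it suffices to check one period.
In every block but the last, $y_i^2$ has average $\eta^2/4$.
For $t\le n$, we have $\sum_{i<t}r_i=0$, $|\sum_{i<t}y_i|\le1$, and, by \eqref{eq:monotone},
\[
\textstyle\bigl|\sum_{i<t}(y_i^2-\sigma)\bigr|\le2+tL/(2n)\le2+2tg(n)/n\le Cg(t).
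\]
For $n<t\le2n+4L$, all three sums are $O(L)$, and $L\le4g(t)$.
Thus \eqref{eq:env} holds with a constant that does not depend on $n$.

The weight stays at zero until time $n$.
Since $K\eta^2\bar h=1/16$, Lemma~\ref{lem:pump}(i) gives $u_{2n}\ge\beta\bar h/(256\eta)\ge c\eps_n\sqrt{n\alpha_n}$.
The last block has duration at least $\bar h/2\ge\eps_n$, so Lemma~\ref{lem:pump}(ii) gives the second claim.
\end{proof}

\begin{corollary}
\label{cor:uniform}
Let $g=\glil$, $\kappa\in(1/2,1]$, and let $B$ be sufficiently large. Then
\[
\sup_t\,\sup_{\fC_B}\norm{w_t}<\infty\iff\kappa>\tfrac23,\qquad
\lim_{t\to\infty}\sup_{\fC_B}\norm{v_{w_t}-v_{w_*}}_\mu=0\iff\kappa>\tfrac35 .
\]
The same holds if $\fC_B$ is restricted to finite irreducible chains with two linearly independent features.
\end{corollary}
\begin{proof}
The sequence $E_t$ is bounded for $\kappa>2/3$, polylogarithmic for $\kappa=2/3$, and of order $t^{1-3\kappa/2}(\log\log t)^{1/2}$ for $\kappa<2/3$.
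Sufficiency follows from Theorem~\ref{thm:uniformupper}, with $n=\lceil t/2\rceil$ if $\kappa<1$ and $n=\lceil\sqrt t\,\rceil$ if $\kappa=1$.
The lower bounds in Theorem~\ref{thm:uniformlower} are of order $n^{1-3\kappa/2}(\log\log n)^{1/2}$ and $n^{3/2-5\kappa/2}\log\log n$.
They tend to infinity for $\kappa\le2/3$ and $\kappa\le3/5$, respectively.
\end{proof}

\section{Related Work}
\citet{tsitsiklis1997} and \citet{tadic2001} prove almost sure convergence of linear TD with independent features.
Analyses of stochastic approximation with Markovian noise commonly rely either on the Poisson equation \citep{benveniste1990} or on bounds for partial sums \citep{kushner2003,liu2025}.
For linear recursions, \citet{kouritzin1996} and \citet{tadic2004} take the second route and assume a nonsingular mean matrix.
Our results show that the two routes lead to different conclusions when that matrix is singular.

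The closest work is \citet{wang2026}, who prove convergence to the set $\fW_*$ using both conditions.
\citet{xie2025} add mean-square rates for the distance to $\fW_*$ on finite ergodic chains.
\citet{blaser2026} prove convergence to a sample-path-dependent point for tabular average-reward TD.
Bounds that are free of the smallest eigenvalue of the feature covariance are given by \citet{bhandari2018}, \citet{lee2025,lee2026}, and \citet{kobeissi2026}.
They assume independent samples or geometric mixing.
Corollary~\ref{cor:uniform} describes what is possible for the last iterate when only the constant in the LIL is controlled.

Several ideas in our proofs have precedents.
Adding the tail of a noise series to the iterate is the perturbed state method \citep{kushner2003}.
Bounding TD along an arbitrary trajectory by a telescoping potential, as in Lemma~\ref{lem:energy}, goes back to \citet{schapire1996}.
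Parameter drift and bursting under insufficient excitation are familiar in adaptive filtering and control \citep{anderson1985,sethares1986}, and so is the second-order drift produced by oscillating inputs \citep{kurzweil1987}.
What we add is the exact size of these effects under a bound on partial sums.
We are not aware of earlier work that obtains the resulting thresholds, even for the least mean squares algorithm, which is the case $\gamma=0$.

\section{Conclusion}
The theorem of \citet{wang2026} can be strengthened to convergence of the weights, and its LIL assumption can be deleted.
Its Poisson assumption can be deleted instead exactly when $\kappa>5/8$ for the weights and $\kappa>7/12$ for the value estimates.
Asking for uniformity over the features moves these thresholds to $2/3$ and $3/5$.
Two questions remain.
Our thresholds concern polynomial learning rates, and we do not know the exact criterion for irregular schedules.
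We also do not know whether the factor $\log^2(t+2)$ in Theorem~\ref{thm:uniformupper} can be removed.

\appendix
\section{Mathematical Background}
\label{app:background}
The constants in this appendix depend only on $\{\alpha_t\}$ and $g$.
Each of $\alpha_t$, $g(t)$, and $\eps_t$ varies by at most a constant factor over an interval $[n,2n]$.
This gives \eqref{eq:dyadic}, as well as $J_{k+1}\asymp J_k$ and $D_{2t}\asymp D_t$.
Since $g(2^{j+1})/g(2^j)\to2^\theta>1$ and $\eps_{2^{j+1}}/\eps_{2^j}\to2^{\theta-\kappa}<1$, comparison with geometric series gives
\begin{equation}
\label{eq:geometric}
\sum_{j\le k}g(2^j)\le Cg(2^k),\qquad\sum_{j\ge k}\eps_{2^j}^{1/2}\le C\eps_{2^k}^{1/2}.
\end{equation}
Also, $g(t)/t=\eps_t/(t\alpha_t)$ and $t\alpha_t$ is nondecreasing.
It follows that $\eps_t\to0$, $g(t)/t\to0$, and, for $t\ge n\ge1$,
\begin{equation}
\label{eq:monotone}
\eps_t\le C\eps_n,\qquad\sum_{i\ge n}\frac{\eps_i}{i}\le C\eps_n,\qquad\frac{g(t)}t\le C\frac{g(n)}n .
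\end{equation}
We use the following result only for the second bound of Theorem~\ref{thm:uniformupper}.
\begin{theorem}[\citealp{crouzeix2017}]
\label{thm:cp}
For every square complex matrix $M$ and every polynomial $f$,
\[
\norm{f(M)}\le(1+\sqrt2)\sup\bigl\{|f(z^HMz)|\ \big|\ z\text{ is a complex unit vector}\bigr\}.
\]
\end{theorem}

\section{Proofs in Section~\ref{sec:convergence}}
\subsection{Proof of Lemma~\ref{lem:track}}
\label{pf:track}
\begin{proof}
(i) Let $q_t\doteq\Pi(z_t+\rho_t+U_tz_t)$, so that $\norm{q_t-\Pi z_t}\le\omega_t(1+\norm{z_t})$.
By \eqref{eq:structure}, \eqref{eq:z}, and \eqref{eq:tails},
\[
q_{t+1}-q_t=\alpha_tA\Pi z_t+\Pi U_{t+1}(z_{t+1}-z_t).
\]
Since $\norm{z_{t+1}-z_t}\le C\alpha_t(1+\norm{z_t})$, we have $\norm{q_{t+1}-(I+\alpha_tA)q_t}\le C\alpha_t\omega_t(1+\norm{z_t})$.
The matrix $A$ is negative definite on $\fN^\perp$, which contains $q_t$. So for large $t$,
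\[
\norm{q_{t+1}}\le(1-c\alpha_t)\norm{q_t}+C\alpha_t\omega_t(1+\norm{z_t}).
\]
Iterate from time $n$ and use $\sum_{i=n}^{t-1}\alpha_i\prod_{j=i+1}^{t-1}(1-c\alpha_j)\le1/c$ to obtain the stated bound.
If $\{z_t\}$ is bounded, letting $t\to\infty$ and then $n\to\infty$ gives $\Pi z_t\to0$.

(ii) By \eqref{eq:td}, $\norm{Qz_{t+1}-Qz_t}\le C\alpha_t\norm{Qx_t}(1+\norm{z_t})$.
Combining this with (i), we see that $Z_t\doteq\max_{n\le i\le t}\norm{z_i}$ satisfies
\[
\textstyle Z_t\le2\norm{z_n}+C\bigl(\omega_n+\sum_{i\ge n}\alpha_i\norm{Qx_i}\bigr)(1+Z_t).
\]
For large $n$, the coefficient of $1+Z_t$ is at most $1/2$, so $\{z_t\}$ is bounded.
Hence $\Pi z_t\to0$ and the increments of $Qz_t$ are summable.
The limit of $w_t$ exists and lies in $w_*+\fN=\fW_*$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tails}}
\label{pf:tails}
\begin{proof}
Let $G_t\doteq\sum_{i<t}(A_i-A)$. Summation by parts gives
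\[
\sum_{i=n}^{t}\alpha_i(A_i-A)=\alpha_tG_{t+1}-\alpha_nG_n+\sum_{i=n+1}^{t}(\alpha_{i-1}-\alpha_i)G_i .
\]
Here $\norm{G_i}\le\zeta g(i)$ and $\alpha_{i-1}-\alpha_i\le C\alpha_i/i$.
By \eqref{eq:monotone}, the right side converges as $t\to\infty$, and $\norm{U_n}\le C\zeta\eps_n$.
The same argument applies to $\xi_i=(A_i-A)w_*+(b_i-b)$, with an extra factor $1+\norm{w_*}$.
The first inequality of \eqref{eq:monotone} turns these bounds into the bound on $\omega_n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:energy}}
\label{pf:energy}
\begin{proof}
Since $A_iz_i=\Delta_ix_i$, we have $e_{i+1}=e_i+\alpha_i\Delta_ix_i$.
Let $f_i\doteq x_i^\top e_i$. Expanding the square gives
\begin{equation}
\label{eq:square}
\norm{e_{i+1}}^2-\norm{e_i}^2=\alpha_i\Bigl((\Delta_i+f_i)^2-f_i^2-(1-\alpha_i\norm{x_i}^2)\Delta_i^2\Bigr).
\end{equation}
Substituting $z_i=e_i-\rho_i$ into the definition of $\Delta_i$, we find
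\[
\Delta_i+f_i=\gamma f_{i+1}+\chi_i,\qquad
\chi_i\doteq-\gamma\alpha_i\Delta_ix_{i+1}^\top x_i-(\gamma x_{i+1}-x_i)^\top\rho_i .
\]
By the convexity of the square,
\[
(\Delta_i+f_i)^2\le\gamma f_{i+1}^2+\frac{\chi_i^2}{1-\gamma}
\le\gamma f_{i+1}^2+\frac{2\alpha_i^2B^4\Delta_i^2+8B^2\norm{\rho_i}^2}{1-\gamma}.
\]
Choose $t_1$ such that $\gamma\alpha_i\le\alpha_{i+1}$ and $\alpha_iB^2+2\alpha_i^2B^4/(1-\gamma)\le1/2$ for all $i\ge t_1$.
For such $i$, the potential $\Psi_i\doteq\norm{e_i}^2-\alpha_if_i^2$ lies in $[\norm{e_i}^2/2,\norm{e_i}^2]$, and \eqref{eq:square} yields
\[
\Psi_{i+1}-\Psi_i\le-\frac12\alpha_i\Delta_i^2+\frac{8B^2}{1-\gamma}\alpha_i\norm{\rho_i}^2 .
\]
Summing proves the claim for $n\ge t_1$.
For $i<t_1$, the bound $|\Delta_i|\le2B(\norm{e_i}+\norm{\rho_i})$ gives $\norm{e_{i+1}}^2+\alpha_i\Delta_i^2\le C(\norm{e_i}^2+\alpha_i\norm{\rho_i}^2)$.
There are at most $t_1$ such steps, and $t_1$ depends only on $B$, $\gamma$, and $\{\alpha_t\}$.
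They therefore affect only the constant.
\end{proof}

\section{Proofs in Section~\ref{sec:divergence}}
\subsection{Proof of Lemma~\ref{lem:block}}
\label{pf:block}
\begin{proof}
Let the block start at time $t$, let $i$ and $j$ range over $[t,t+4L]$, and put $m_i\doteq|p_i|+\eta|u_i|$.
The increments of $1/\alpha_i$ are at most $1/\alpha$, so $\alpha_i=\alpha_t(1+O(h))$.
At most one of $y_i$ and $y_{i+1}$ is nonzero, so $|\delta_i|\le a+m_i$ at each step of the block.
By \eqref{eq:two}, such a step changes each of $p_i$ and $\eta u_i$ by at most $\alpha_t(a+m_i)$.
Hence $a+m_i\le(1+2\alpha_t)^{4L}(a+m)\le e^8(a+m)$, and
\[
|p_i-p|+\eta|u_i-u|=O\bigl(h(a+m)\bigr),\qquad m_i=O(m+ah).
\]
Replacing $\alpha_i,p_i,u_i$ in the increments by their values at time $t$ gives
\begin{equation}
\label{eq:frozen}
p_j=p+\alpha_t\sum_{i=t}^{j-1}\bigl(r_i-\beta p-(y_i-\gamma y_{i+1})u\bigr)+O\bigl(h^2(a+m)\bigr).
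\end{equation}
Note that $y_t=y_{t+2L}=y_{t+4L}=0$.
For $j=t+2L$, we have $\sum r_i=-aL$ and $\sum y_i=\sum y_{i+1}=\eta L/2$, which proves \eqref{eq:mid}.
For $j=t+4L$, all three sums vanish, which proves \eqref{eq:endp}.

The second weight changes only when $y_i\ne0$. At such a step $r_i=y_{i+1}=0$, so
\[
u_{i+1}-u_i=-\alpha_iy_i(\beta p_i+y_iu_i).
\]
This is at most $\alpha_t\eta m_i$ in absolute value, and therefore $u_i=u+O(\eta h(m+ah))$.
Together with \eqref{eq:frozen}, this shows that at these steps
\[
\beta p_i+y_iu_i=O\bigl(h(m+ah)\bigr)+
\begin{cases}\beta(p-ah)+\eta u&\text{in phase 2},\\ \beta p-\eta u&\text{in phase 4}.\end{cases}
\]
There are $L/2$ such steps in each phase, with $y_i=\eta$ and $y_i=-\eta$, respectively.
Adding them gives $u'-u=-\frac12\eta h(2\eta u-\beta ah)+O(\eta h^2(m+ah))$, which is \eqref{eq:endu}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pump}}
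\label{pf:pump}
\begin{proof}
(i) Let $C_0$ bound the implied constants of Lemma~\ref{lem:block}, and put $C_1\doteq C_0/(2\beta)$.
We show by induction that, after $j\le K$ blocks,
\[
|p|\le C_1\bar h,\qquad j\beta\eta\bar h^2/16\le u\le j\beta\eta\bar h^2 .
\]
This holds for $j=0$.
If it holds for some $j<K$, then $0\le\eta u\le\beta\bar h/16$, and $m\le(C_1+1)\bar h\le1$ provided $h_0$ is small.
By \eqref{eq:endp},
\[
|p'|\le(1-4\beta h)C_1\bar h+2C_0h\bar h=C_1\bar h .
\]
By \eqref{eq:endu}, $u'-u=\eta h\bigl(\beta h/2-\eta u+O(\bar h^2)\bigr)$.
For small $h_0$, the last factor lies in $[\beta\bar h/8,\beta\bar h]$.
Hence $u'-u\in[\beta\eta\bar h^2/16,\beta\eta\bar h^2]$, which closes the induction.
Within a block, the second weight moves by $O(\bar h^2)$ from a nonnegative value, so it stays above $-1$ for small $h_0$.

(ii) With $a=0$ and $\eta=1$, equation \eqref{eq:mid} gives $\frac12\beta h|u|\le|p''|+|p|+C_0h^2(|p|+|u|)$.
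If $C_0h_0\le\beta/4$, this implies $\frac14\beta h|u|\le|p''|+2|p|$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:slln}}
\label{pf:slln}
\begin{proof}
We first take $w_0=0$ and build the sequence in stages $j=1,2,\dots$, with $\bar h\doteq2^{-j}h_0$ in stage $j$.
The stage begins with idle steps until $\alpha_t\le\bar h/4$. Let $n$ be the time at which they end.
At any time $t\ge n$, the largest even $L$ with $\alpha_tL\le\bar h$ gives a duration in $[\bar h/2,\bar h]$, and we use this $L$ for a block that starts at $t$.
The stage continues with $\lfloor1/(16\eta^2\bar h)\rfloor$ blocks $\Blk(L,\eta,1)$ and ends with one block $\Blk(L,1,0)$.
The parameter $\eta\in(0,2^{-j}]$ is chosen as follows.

Split the weights from time $n$ on as in the proof of Theorem~\ref{thm:lower}.
By Lemma~\ref{lem:energy}, the part with zero rewards has norm at most $C\norm{w_n}$, with $C$ independent of $\eta$.
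By Lemma~\ref{lem:pump}(i), for small $\eta$, the second weight at the start of the last block is therefore at least $\beta\bar h/(512\eta)-C\norm{w_n}$.
We take $\eta$ so small that Lemma~\ref{lem:pump}(ii) gives $|p_t|\ge j$ at some time in that block.
Thus $p_t$ is unbounded.
Changing $w_0$ adds a solution with zero rewards, which is bounded by Lemma~\ref{lem:energy}, so $p_t$ is unbounded for every $w_0$.

It remains to check the averages.
A block of stage $j$ that starts at time $t$ has $L\le\bar h/\alpha_t\le C2^{-j}(t+1)$.
Hence $\sum_{i<t}r_i$ and $\sum_{i<t}y_i$ are $o(t)$.
Outside the last block of stage $j$, we have $y_i^2\le4^{-j}$, so these steps contribute $o(t)$ to $\sum_{i<t}y_i^2$.
If the last block of stage $j$ starts at time $T_j$, the last blocks contribute at most $C\sum_{j:\,T_j<t}2^{-j}(T_j+1)$.
This is $o(t)$ by dominated convergence.
The claim now follows from \eqref{eq:blockA}.
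\end{proof}

\section{Proofs in Section~\ref{sec:finite}}
\subsection{Proof of Theorem~\ref{thm:uniformupper}}
\label{pf:uniformupper}
\begin{proof}
All constants here depend only on $B$, $\gamma$, $\{\alpha_t\}$, and $g$.
Lemmas~\ref{lem:tails} and~\ref{lem:energy} give $\omega_t\le C\eps_t$ and $\norm{z_t}\le CE_t$, which proves the bound on the weights.
We prove the second bound in three steps.

\emph{Step 1: the mean dynamics.}
Let $\Phi(j,i)\doteq\prod_{l=i}^{j-1}(I+\alpha_lA)$.
For a complex unit vector $z$, put $\lambda\doteq z^HAz$ and $\varsigma\doteq\int|x(s)^\top z|^2\mu(\mathrm ds)\le B^2$.
Stationarity and the Cauchy--Schwarz inequality give $|\lambda+\varsigma|\le\gamma\varsigma$.
Hence $|\lambda|\le2B^2$ and $\operatorname{Re}\lambda\le-(1-\gamma)|\lambda|/2$.
Whenever $\alpha_l\le(1-\gamma)/(4B^2)$, it follows that
\[
|1+\alpha_l\lambda|^2\le1-(1-\gamma)\alpha_l|\lambda|/2 .
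\]
Only a bounded number of indices $l$ are excluded, so $\prod_{l=i}^{j-1}|1+\alpha_l\lambda|\le C\exp(-c\tau(i,j)|\lambda|)$.
Theorem~\ref{thm:cp} now gives
\begin{equation}
\label{eq:smooth}
\norm{\Phi(j,i)}\le C,\qquad\norm{A\Phi(j,i)}\le\frac C{1+\tau(i,j)} .
\end{equation}
By \eqref{eq:structure}, for every $z\in\R^d$,
\begin{equation}
\label{eq:smoothvalue}
\norm{v_{\Phi(j,i)z}}_\mu^2\le\frac{\norm{\Phi(j,i)z}\,\norm{A\Phi(j,i)z}}{1-\gamma}\le\frac{C\norm z^2}{1+\tau(i,j)} .
\end{equation}

\emph{Step 2: one window.}
We claim that, for $n\le n'\le t'\le t$,
\begin{equation}
\label{eq:window}
\norm{z_{t'}-\Phi(t',n')z_{n'}}\le C\eps_nE_t\log(t+2)\sqrt{1+\tau(n',t')} .
\end{equation}
Let $\bar z_i\doteq\Phi(i,n')z_{n'}$.
The difference $z_i-\bar z_i$ vanishes at $i=n'$ and satisfies \eqref{eq:z} with $\xi_i$ replaced by $\tilde\xi_i\doteq\xi_i+(A_i-A)\bar z_i$.
Put $\tilde\rho_j\doteq-\sum_{i=n'}^{j-1}\alpha_i\tilde\xi_i$ for $n'\le j\le t'$.
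Summation by parts gives
\[
-\tilde\rho_j=\rho_{n'}-\rho_j+U_{n'}\bar z_{n'}-U_j\bar z_j+\sum_{i=n'}^{j-1}U_{i+1}(\bar z_{i+1}-\bar z_i).
\]
By \eqref{eq:smooth}, $\norm{\bar z_i}\le CE_t$ and
\[
\sum_{i=n'}^{t'-1}\norm{\bar z_{i+1}-\bar z_i}\le CE_t\sum_{i=n'}^{t'-1}\frac{\alpha_i}{1+\tau(n',i)}\le CE_t\log(t+2).
\]
Thus $\norm{\tilde\rho_j}\le C\eps_nE_t\log(t+2)$.
Applying Lemma~\ref{lem:energy} to $(z_i-\bar z_i,\tilde\xi_i,\tilde\rho_i)$ proves \eqref{eq:window}.

\emph{Step 3: windows of doubling length.}
Set $n_0\doteq t$.
For $j\ge1$, let $n_j$ be the largest index in $[n,t]$ with $\tau(n_j,t)\ge2^j$, and let $n_j\doteq n$ if there is none.
Let $\ell$ be the first $j\ge1$ with $n_j=n$, so that $\ell\le C\log(t+2)$.
For $0\le j<\ell$, we have $1+\tau(n_j,t)\ge2^j$ and $\tau(n_{j+1},n_j)\le2^{j+1}+\alpha_0$.
Consider the telescoping sum
\[
z_t=\Phi(t,n)z_n+\sum_{j=0}^{\ell-1}\Phi(t,n_j)\bigl(z_{n_j}-\Phi(n_j,n_{j+1})z_{n_{j+1}}\bigr).
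\]
By \eqref{eq:smoothvalue}, the first term contributes at most $CE_t(1+\tau(n,t))^{-1/2}$ to $\norm{v_{z_t}}_\mu$.
By \eqref{eq:smoothvalue} and \eqref{eq:window}, each of the other $\ell$ terms contributes at most $C\eps_nE_t\log(t+2)$.
Since $v_{z_t}=v_{w_t}-v_{w_*}$, the theorem follows.
\end{proof}

\end{document}
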